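# The screening threshold of relaxed averaged alternating reflections algorithms on Gaussian phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising the parameter $\beta$ of the relaxed averaged alternating reflections (RAAR) algorithm screens out fixed points that do not solve the phase retrieval problem. We determine how large $\beta$ must be for noiseless complex Gaussian measurements with oversampling ratio $N/n\to2+\eta$, where $\eta>0$ is fixed and small. Let $c_0=\log(2\pi)-1-\gamma\approx0.2607$, with $\gamma$ Euler's constant. If $0<c<c_0$ and $\eta$ is small enough, then with high probability exponentially many spurious phase vectors give attracting fixed points and strict local saddles for every $\beta\in[1/2,1-e^{-c/\eta}]$. If $c>c_0$ and $\eta$ is small enough, then with high probability the solution is the only fixed point, up to a global phase, for every $\beta\in[1-e^{-c/\eta},1)$. In particular, no fixed $\beta\in[1/2,1)$ removes the spurious local saddles at all ratios above two. The lower bound is proved by turning approximate solutions into exact fixed points along a Brownian perturbation of the measurement matrix.

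## 1. Introduction

Phase retrieval is the recovery of an object $x_0\in\mathbb C^n$ from the magnitudes $b=|Gx_0|$ of $N$ linear measurements; see [1] for applications. Let $V$ be the range of $G\in\mathbb C^{N\times n}$, let $P$ be the orthogonal projection onto $V$, and put $Q=I-P$. The missing phases can be sought by minimizing over a torus,

$$\min_{z\in\mathcal Z}\|Qz\|^2,\qquad \mathcal Z=\{z\in\mathbb C^N:|z|=b\}.\tag{1.1}$$

The vector $z_0=Gx_0$ and its multiples by complex units solve (1.1). Alternating projections [2] can stop at other local minimizers, which motivates methods based on reflections [3, 4]. With $\odot$ the entrywise product and $\beta\in(0,1)$, Luke's RAAR algorithm [4] iterates

$$S(w)=[w]+\beta Q(w-2[w]),\qquad [w]=b\odot\frac{w}{|w|}.\tag{1.2}$$

Local convergence at the solution was studied for coded diffraction patterns by Chen and Fannjiang [5] in the limiting case $\beta=1$, and by Li and Zhou [6]. Luke and Martins [7] treated inconsistent problems, and Fannjiang and Zhang [8] analyzed the fixed points of related splittings.

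Chen [9] proposed an explanation for the global behavior of RAAR. A critical point of (1.1) yields a fixed point only while $\beta$ stays below a threshold of its own, so raising $\beta$ screens critical points out. The survivors that satisfy a second-order condition are local saddles of a max-min problem. Figure 1 of [9] sketches a value of $\beta$ beyond which only the global minimizer remains, and the effect is tested there on Gaussian matrices with $3\le N/n\le5$. The analysis does not say how large $\beta$ has to be.

In this work, we answer that question for Gaussian matrices with oversampling slightly above two. Call a fixed point $w$ *spurious* if $[w]$ is not a multiple of $z_0$. Let $G$ have independent complex Gaussian entries, fix $x_0\ne0$, and let $n\to\infty$ with $N/n\to2+\eta$. Put

$$c_0=\log(2\pi)-1-\gamma=0.2606\ldots,$$

where $\gamma$ is Euler's constant. The following hold with probability tending to one, once the fixed number $\eta>0$ is small enough in terms of the other parameters.

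- For $0<c<c_0$, there are exponentially many spurious points that give attracting fixed points and strict local saddles for all $\beta\in[1/2,1-e^{-c/\eta}]$. Their correlation with $z_0$ can be taken below any prescribed positive level (Theorem 4.3).
- For $c>c_0$, there is no spurious fixed point for any $\beta\in[1-e^{-c/\eta},1)$ (Theorem 5.2).

Thus the value $\beta_c$ at which screening becomes complete satisfies

$$1-\beta_c=\exp\Big(-\frac{c_0+o(1)}{\eta}\Big)\qquad(\eta\to0,\text{ after }n\to\infty).$$

Counting only attracting fixed points, or only local saddles, gives the same asymptotics. The solution itself is unique and attracting in this regime.

The ratio two is known to be critical for other reasons. Dudeja, Ma and Maleki [10] showed that no estimator correlates with the object below this ratio for Haar matrices, using an overlap integral related to the one in Section 3. Maillard, Loureiro, Krzakala and Zdeborová [11] studied the statistical and algorithmic thresholds of phase retrieval. For real measurements, Maillard, Bonnaire and Biroli [12] computed expected numbers of critical points of a smooth loss, and Häggblom [13] studied exponential instability at $N=2n-1$. We know of no earlier result that produces spurious attracting fixed points of RAAR with high probability for $\beta$ arbitrarily close to one, or that locates the screening threshold.

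The lower bound is the main difficulty. We first find about $e^{c_0n}\epsilon^{N-2n}$ separated points of $\mathcal Z$ with relative residual of order $\epsilon$, by a planting argument in the manner of Achlioptas and Coja-Oghlan [14]. This does not yet give a fixed point. The fixed point condition is entrywise, and a residual of small norm can violate it in many entries. We therefore perturb $G$ by a Brownian motion, follow all the points at once, and show that exponentially many end up satisfying every entrywise condition. Weights that evolve along a Brownian path are familiar from Eldan's stochastic localization [15]. The use of separation to keep a partition function from collapsing is in the spirit of Talagrand's work on the perceptron [16].

Section 2 recalls the fixed point conditions and gives a criterion for attraction. Section 3 counts approximate solutions. Section 4 constructs the spurious local saddles, and Section 5 proves the matching upper bound.

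## 2. Fixed points of RAAR

### 2.1. Fixed point conditions

Write $\langle x,y\rangle=\Re(x^*y)$ and $\beta'=\beta/(1-\beta)$. For $z=b\odot u\in\mathcal Z$, define

$$q=z^{-1}\odot Qz,\qquad K^\perp=\Re\big(\operatorname{diag}(\bar u)\,Q\operatorname{diag}(u)\big),\qquad K=I-K^\perp.$$

Then $\xi^\top K^\perp\xi=\|Q(u\odot\xi)\|^2$ for real $\xi$.

If $z=[w]$, the equation $S(w)=w$ is equivalent to $w=z-\beta'Qz=(1-\beta'q)\odot z$. So, as in [9, Theorem 2.3], the fixed points correspond to the points $z\in\mathcal Z$ with

$$q\in\mathbb R^N,\qquad \beta'q_j\le1\quad\text{for all }j.\tag{2.1}$$

At a zero entry of $w$ we allow $[w]$ to have any phase. This is the case of equality in (2.1).

The max-min function of [9] is $F(z,\lambda)=\frac\beta2\|Q(z-\lambda)\|^2-\frac12\|\lambda\|^2$. Its second-order sufficient condition on the cross section [9, Proposition 3.4], at $\lambda=-\beta'Qz$, reads

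$$\xi^\top\big((1-\beta)K^\perp-\operatorname{diag}(q)\big)\xi>0\qquad\text{for all nonzero real }\xi\perp b.\tag{2.2}$$

A fixed point with (2.2) is a *strict local saddle*. In that case $z$ is also a strict local minimizer of (1.1), modulo the global phase.

A fixed point $w$ is *attracting* if it has no zero entry and the iterates from every nearby point converge linearly to a point of the circle $\{\alpha w:|\alpha|=1\}$.

### 2.2. Attraction of local saddles

The next criterion is proved directly from the Jacobian, because the phase direction excluded from (2.2) also has to be controlled.

**Proposition 2.1.** *Let $z\in\mathcal Z$, $\tau\ge0$ and $0<\delta_1\le1$. Suppose that $q$ is real, that $q_j\le\tau$ for all $j$, that $\|Qz\|\le\tau\|b\|$, and that $\xi^\top K^\perp\xi\ge\delta_1\|\xi\|^2$ for all real $\xi\perp b$. If $1/2\le\beta<1$ and $\beta'\tau\le\delta_1/20$, then $w=z-\beta'Qz$ is an attracting fixed point and a strict local saddle.*

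*Proof.* Conditions (2.1) and (2.2) are immediate, and $W=I-\beta'\operatorname{diag}(q)$ is positive definite.

Use the coordinates $\bar u\odot dw\in\mathbb C^N\cong\mathbb R^{2N}$. Let $\tilde Q$ be $Q$ in these coordinates, and let $E:\mathbb R^N\to\mathbb R^{2N}$ be the map $\xi\mapsto i\xi$. Then $E^\top\tilde QE=K^\perp$, and the Jacobian of $S$ at $w$ is

$$J=\beta\tilde Q+(I-2\beta\tilde Q)EW^{-1}E^\top.$$

For $|\mu|>\beta$, Sylvester's determinant identity gives

$$\det(\mu-J)=\frac{\det(\mu-\beta\tilde Q)}{\det W}\det\mathcal M,\qquad \mathcal M=a_1K+a_2K^\perp-\beta'\operatorname{diag}(q),$$

where we set

$$a_1=1-\frac1\mu,\qquad a_2=1+\frac{2\beta-1}{\mu-\beta},\qquad a_3=\frac{\beta'\mu-\beta}{\mu-\beta}.$$

Put $e=b/\|b\|$ and $r=q\odot e$. Then $K^\perp e=r$ and $e^\top r=\|r\|^2\le\tau^2$. A direct computation gives $\mathcal Me=a_1(e-a_3r)$.

Let $|\mu|\ge1$. Then $\Re a_1\ge0$, $|a_1|\le2$, and $\Re a_2\ge(2-\beta)/(1+\beta)\ge1/2$. With $\varrho=|\mu|/|\mu-\beta|\le2\beta'$, we also have

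$$|a_1|\le2/\varrho,\qquad |a_2|\ge\varrho/2,\qquad |a_3|\le2\beta'\varrho.$$

For a complex unit vector $\xi\perp b$, these bounds yield

$$\Re(\xi^*\mathcal M\xi)\ge\delta_1/4,\qquad |\xi^*\mathcal M\xi|\ge|a_2|\delta_1-3.$$

The second inequality uses $\Re a_2>0$, so that adding a nonnegative number to a positive multiple of $a_2$ cannot decrease its modulus. Distinguishing whether $|a_2|\delta_1\ge6$, we obtain $|\xi^*\mathcal M\xi|\ge|a_2|\delta_1^2/24$.

Hence the compression $\mathcal M_\perp$ of $\mathcal M$ to $b^\perp$ satisfies $\|\mathcal M_\perp^{-1}\|\le24/(|a_2|\delta_1^2)$. With $r_\perp$ the projection of $r$ onto $b^\perp$,

$$\det\mathcal M=a_1\det\mathcal M_\perp\cdot\big(1-a_3\|r\|^2-a_1a_3^2\,r_\perp^\top\mathcal M_\perp^{-1}r_\perp\big).$$

The last factor differs from $1$ by at most $(4+384\delta_1^{-2})(\beta'\tau)^2<1$. So the only eigenvalue of $J$ with $|\mu|\ge1$ is the simple eigenvalue $1$, whose eigenvector is tangent to the circle of fixed points.

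Since $S$ commutes with multiplication by complex units, it induces a smooth map on the quotient near this circle, with spectral radius below one. The distance of the iterates to the circle therefore decays geometrically. So do the step lengths, and the iterates converge. ∎

### 2.3. Gaussian measurements

From now on, $G$ has independent $\mathcal{CN}(0,1/N)$ entries and $N/n\to2+\eta$. Put $k=N-2n$. By unitary invariance and scaling, we may take $x_0=\sqrt Ne_1$. Then $z_0$ has independent $\mathcal{CN}(0,1)$ entries, and given $z_0$, the space $V$ is uniform among the $n$-dimensional spaces containing $z_0$. Let $G_-$ denote $G$ without its first column, and $x_-$ a vector $x$ without its first entry.

"W.h.p." means with probability tending to one as $n\to\infty$, with $\eta$ fixed. We always assume that $\eta$ is small enough in terms of the other fixed parameters. The letter $C$ denotes absolute constants, and $o_\eta(1)$ denotes a quantity independent of $n$ that tends to zero with $\eta$.

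We use the law of large numbers for the independent exponential variables $b_j^2$ without comment. In particular,

$$\frac1N\sum b_j^2\to1,\qquad \frac1N\sum\log b_j^2\to-\gamma,\qquad \frac1N\sum b_j^{-1}\to\sqrt\pi.$$

We also use two standard facts about Gaussian matrices [17]. W.h.p. the singular values of $G$ lie in $[1/4,7/4]$. Moreover, for an absolute constant $c_1>0$, w.h.p.

$$\|G_-^*v\|\ge\|v\|/2\quad\text{for all }v\text{ with at most }c_1N\text{ nonzero entries}.\tag{2.3}$$

Put $\delta=\eta^3$. Call an index set $T$ *light* if $\sum_{j\in T}b_j^2\le\delta N$. Call $z=b\odot u$ *$a$-rigid for $V$* if, for all $y\in\mathbb C^N$ and all light $T$,

$$a\|y\|\le\|Qy\|+\frac{|\Im(z^*y)|}{\|b\|}+\big\|\Re(\bar u\odot y)_{T^c}\big\|.\tag{2.4}$$

This is a spectral gap condition that tolerates the loss of a few measurements. Changing $Q$ by $\epsilon$ in operator norm lowers $a$ by at most $\epsilon$.

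**Proposition 2.2.** *W.h.p. $z_0$ is $8\delta$-rigid for $V$.*

*Proof.* Condition on $z_0$, and multiply the rows of $G$ by complex units so that $z_0=b$. At most $\eta n/8$ indices have $b_j^2\le\eta/32$. So a light set has at most $\eta n/4$ elements, and there are at most $(C/\eta)^{\eta n/4}$ light sets.

Write $y\in V$ as $(t+it')b/\sqrt N+G_-x_-$ with $t,t'$ real. Then $\Re y=tb/\sqrt N+Y\xi$, where $\xi$ lists the real and imaginary parts of $x_-$, and $\sqrt{2N}\,Y$ is a standard real Gaussian matrix.

Fix a light $T$. Deleting the rows in $T$ and projecting orthogonally to $b_{T^c}$ leaves a Gaussian matrix of size $a\times a'$, with $a'=2n-2$ and $a-a'\ge\eta n/2$. By [18, Theorem 1.1], a standard Gaussian matrix of this size satisfies

$$\mathbb P\big(s_{\min}\le\theta(\sqrt a-\sqrt{a'-1})\big)\le(C\theta)^{a-a'+1}+e^{-a/C}.$$

Take $\theta=\eta$ and a union bound. W.h.p., $\|x_-\|\le C\eta^{-2}\|(\Re y)_{T^c}\|$ for all light $T$ and all $y\in V$. Since $\|b_{T^c}\|^2\ge N/2$, we also have

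$$|t|\le C\big(\|(\Re y)_{T^c}\|+\|x_-\|\big),\qquad |t'|\le C\big(|\Im(b^*y)|/\|b\|+\|x_-\|\big).$$

Thus (2.4) holds on $V$ with constant $\eta^2/C$. For general $y$, apply this to $Py$. ∎

## 3. Approximate solutions on the torus

### 3.1. Overlaps

Let $\nu$ be the uniform probability measure on $\mathcal Z$. For nonzero vectors, let

$$d(z,z')=\Big(1-\frac{|z^*z'|^2}{\|z\|^2\|z'\|^2}\Big)^{1/2}.$$

This is a metric on complex lines. The constant $c_0$ arises from the volume of small balls.

**Proposition 3.1.** *There is a strictly decreasing function $\phi$ on $(0,1]$, with $\phi(0+)=c_0$ and $\phi(1)=0$, such that for each fixed $\theta\in(0,1]$, w.h.p.*

$$\nu\{z:d(z,z_0)\le\theta\}\le\theta^N\exp\big(-N\phi(\theta)/2+\eta n\big).$$

*Proof.* Let $I_0,I_1$ be the modified Bessel functions, and let $X$ be a standard exponential variable. Put $\Lambda(t)=\mathbb E\log I_0(tX)$. For $x=\sqrt{1-\theta^2}$ and $t=x/(1-x^2)$, define

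$$\phi=2tx+\log(1-x^2)-2\Lambda(t).$$

Averaging $\exp(t\Re(\alpha z_0^*z))$ over $z$ and over complex units $\alpha$ gives $\int I_0(t|z_0^*z|)\,d\nu=\prod_jI_0(tb_j^2)$. By Markov's inequality, the measure in question is at most

$$\frac{\prod_jI_0(tb_j^2)}{I_0(tx\|b\|^2)}=e^{N(\Lambda(t)-tx)+o(N)}=\theta^Ne^{-N\phi/2+o(N)}.$$

For monotonicity, note that $d\phi/dx=2(x-\Lambda'(t))\,dt/dx$. The ratio $R=I_1/I_0$ satisfies $(sR(s))'=s(1-R(s)^2)$. Integration by parts against $e^{-s}$, followed by the Cauchy–Schwarz inequality, gives for $t>0$

$$\Lambda'(t)=\mathbb E[XR(tX)]=t\big(1-\mathbb E[XR(tX)^2]\big)<t\big(1-\Lambda'(t)^2\big).$$

Since $t=x/(1-x^2)$, this means $\Lambda'(t)<x$. So $\phi$ increases strictly with $x$, from the value $0$ at $x=0$.

Finally, $I_0(s)\sim e^s/\sqrt{2\pi s}$ as $s\to\infty$. Dominated convergence gives $\Lambda(t)=t-\frac12\log(2\pi t)+\gamma/2+o(1)$. As $x\to1$, we have $2t(x-1)\to-1$ and $t(1-x^2)\to1$. Hence $\phi\to\log(2\pi)-1-\gamma$. ∎

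For an $n$-dimensional subspace $U$, define the set of approximate solutions

$$\mathcal N_\epsilon(U)=\{z\in\mathcal Z:\operatorname{dist}(z,U)\le\epsilon\|b\|\}.$$

**Proposition 3.2.** *Let $0<\epsilon\le1/2$. Let $U$ be a random $n$-dimensional subspace with $z_0\in\mathcal N_\epsilon(U)$, whose law given $z_0$ is invariant under the unitary maps fixing $z_0$. For fixed $\epsilon\le\theta_1\le\theta_2\le1$, w.h.p.*

$$\nu\{z\in\mathcal N_\epsilon(U):\theta_1\le d(z,z_0)\le\theta_2\}\le2^N\epsilon^{N+k}\exp\Big\{n\Big(\eta\log\frac1{\theta_1}-\phi(\theta_2)+C\eta\Big)\Big\}.$$

*If $\theta_1=\epsilon$, the restriction $d(z,z_0)\ge\theta_1$ may be dropped.*

*Proof.* Condition on $z_0$. Write $z=az_0+d\,\|b\|g$, where $d=d(z,z_0)$ and $g\perp z_0$ is a unit vector. By invariance, we may compute $\mathbb P(z\in\mathcal N_\epsilon(U))$ with $U$ fixed and $g$ uniform on the unit sphere of $z_0^\perp$.

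Let the rows of $A_\perp$ be orthonormal with kernel $U$, and put $v=A_\perp z_0/\|b\|$. Then $A_\perp g$ is distributed as $(I-vv^*)^{1/2}$ times the first $N-n$ coordinates of a uniform unit vector in $\mathbb C^{N-1}$. Since $\|v\|\le1/2$, its density is at most

$$\frac43\,\frac{(N-2)!}{\pi^{N-n}(n-2)!}.$$

A ball of radius $\epsilon/d$ in $\mathbb C^{N-n}$ has volume $\pi^{N-n}(\epsilon/d)^{N+k}/(N-n)!$. Therefore

$$\mathbb P\big(z\in\mathcal N_\epsilon(U)\mid z_0\big)\le2^N\big(\epsilon/\max(d,\epsilon)\big)^{N+k}.$$

Cover the region by finitely many shells $\theta/(1+\eta)\le d\le\theta$ with $\theta\in[\theta_1,\theta_2]$. In the last case, add the ball $d\le\epsilon$. By Proposition 3.1, each piece has conditional expected measure at most

$$2^N\epsilon^{N+k}\,\theta^{-k}\,e^{-n\phi(\theta_2)+C\eta n}.$$

Markov's inequality completes the proof. ∎

### 3.2. Existence of approximate solutions

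**Proposition 3.3.** *Let $0<c<c_0$ and $0<\rho<1$. Let $\epsilon=\epsilon(\eta)$ satisfy $\eta\log(1/\epsilon)=c+o_\eta(1)$. W.h.p. there are $M\ge e^{(c_0-c-o_\eta(1))n}$ points $\hat z^l\in\mathcal N_{2\epsilon}(V)$ such that each is $4\delta$-rigid for $V$, and*

$$|z_0^*\hat z^l|\le\rho\|b\|^2,\qquad d(\hat z^l,\hat z^{l'})\ge\eta\quad(l\ne l').$$

*Proof.* Given $b$, draw $z_0$ from $\nu$ and $U$ uniformly from the Grassmannian, and condition on the event $z_0\in\mathcal N_\epsilon(U)$. The point $z_0$ still has law $\nu$. Set

$$V=\mathbb Cz_0\oplus(U\cap z_0^\perp).$$

By unitary invariance, $(z_0,V)$ has the law of Section 2.3. The projections onto $U$ and $V$ differ by at most $\epsilon$ in norm.

Before conditioning, $\operatorname{dist}(z_0,U)^2/\|b\|^2$ has the $\mathrm{Beta}(N-n,n)$ law. So the conditioning event has probability

$$p_\epsilon\ge\binom{N-1}{N-n}\epsilon^{N+k}(1-\epsilon^2)^{n-1}\ge2^N\epsilon^{N+k}e^{-o_\eta(1)n}.$$

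After conditioning, $U$ has density $\nu(\mathcal N_\epsilon(U))/p_\epsilon$ with respect to the uniform law. Hence $\nu(\mathcal N_\epsilon(U))\ge p_\epsilon/n$ with probability at least $1-1/n$. Given $b$ and $U$, the point $z_0$ has law $\nu_\epsilon=\nu(\,\cdot\mid\mathcal N_\epsilon(U))$.

Consider two properties of a point $z\in\mathcal N_\epsilon(U)$:

1. $\nu_\epsilon\{z':d(z',z)\le\eta\}\le e^{-(c_0-c-o_\eta(1))n}$;
2. $z$ is $6\delta$-rigid for $U$.

W.h.p. $z_0$ has both. The first follows from Proposition 3.2 with $(\theta_1,\theta_2)=(\epsilon,\eta)$, and the second from Proposition 2.2. Both are properties of $(b,U,z)$ alone, and $z_0$ is a sample from $\nu_\epsilon$. So w.h.p. they hold on a set of $\nu_\epsilon$-measure at least $3/4$.

Proposition 3.2 with $(\theta_1,\theta_2)=(\eta,\sqrt{1-\rho^2})$, together with property 1 for $z_0$, shows that w.h.p.

$$\nu_\epsilon\{z:|z_0^*z|\ge\rho\|b\|^2\}\le1/4.$$

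Remove these points, and choose a maximal $\eta$-separated subset of the remaining points with properties 1 and 2. Its balls of radius $\eta$ cover a set of measure at least $1/2$, so property 1 gives the bound on $M$. Replacing $U$ by $V$ changes the relative residuals and the rigidity constants by at most $\epsilon$. ∎

## 4. Existence of spurious local saddles

### 4.1. Local minimizers of a smoothed problem

Fix a matrix $G_0$ for which the high-probability events above hold, and take the points of Proposition 3.3. Define

$$H=\eta^{-p},\qquad \sigma=H\epsilon,\qquad \omega=H^2\epsilon,\qquad \tau=H^4\epsilon,\qquad m_j=(1-\tau)b_j+\omega,$$

where $p$ is a large absolute constant. The letter $L$ denotes quantities of the form $\eta^{-C}$, with $C$ independent of $p$. It may change from line to line. We take $p$ large enough for $H$ to dominate the finitely many such quantities that occur. The numbers $\epsilon,\sigma,\omega,\tau$ are smaller than any fixed power of $\eta$.

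Our aim is a critical point with $|(Pz)_j|\ge m_j$ for all $j$. To follow critical points without meeting singularities, we change the loss where this inequality fails.

Put $m_j'=m_j-\omega/4$. Let $g_j$ be the convolution of $t\mapsto\min(t/m_j',1)$ with a fixed smooth even probability density, rescaled to $[-\omega/4,\omega/4]$. Then $g_j$ is concave. It equals $t/m_j'$ for $t\le m_j-\omega/2$, and it equals $1$ for $t\ge m_j$. Define

$$f(y)_j=y_j-b_j\,g_j(|y_j|)\frac{y_j}{|y_j|}.$$

This is the gradient of a smooth function $\psi$ of $|y|$, and $f(y)=y-[y]$ when $|y_j|\ge m_j$ for all $j$. We record three properties.

**(a)** The derivative $f'(y)$ is symmetric and block diagonal. Its radial and tangential eigenvalues are $1-b_jg_j'(|y_j|)$ and $1-b_jg_j(|y_j|)/|y_j|$. They lie in $[-2\tau,1]$, and the radial one equals $1$ when $|y_j|\ge m_j$.

**(b)** The second derivative of each component of $f$ is bounded by $C/\omega$. Indeed, it vanishes for $|y_j|<m_j-\omega/2$. Elsewhere it is at most $Cb_j(m_j^{-1}\omega^{-1}+m_j^{-2})$.

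**(c)** Let $D=\{j:\tau b_j\le8\omega\}=\{j:b_j\le8H^{-2}\}$. W.h.p. $|D|\le65H^{-4}N$, and we include this among the assumed events. Since $g_j(t)\ge\min(t/m_j,1)$, every $z\in\mathcal Z$ satisfies $|f(z)_j|\le(m_j-b_j)_+\le\omega1_D(j)$. Thus $\|f(z)\|\le9\epsilon\sqrt N$.

Fix one of the points $\hat z=b\odot\hat u$, and let $\hat x$ minimize $\|G_0x-\hat z\|$. For $y\in\mathbb C^N$, put

$$T(y)=D\cup\{j:|y_j-\hat z_j|>\tau b_j/2\}.$$

For $j\notin T(y)$, we have

$$\langle\hat u_j,y_j\rangle\ge m_j+3\omega,\qquad \big|y_j/|y_j|-\hat u_j\big|\le\tau.\tag{4.1}$$

Let $B$ be a matrix whose first column is zero and whose other entries are independent $\mathcal{CN}(0,1/N)$. Dots denote derivatives with respect to $G$ in the direction $B$, and $\mathbb E_B$ averages over this direction only. For fixed $v$ and $x$, the variable $\langle v,Bx\rangle$ is the linear functional of $B$ given by the matrix $vx_-^*$. Its variance is $\|vx_-^*\|_F^2/(2N)$.

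**Proposition 4.1.** *On the set $\|G-G_0\|\le3\sigma$ there is a smooth map $G\mapsto x$ with the following properties, where $y=Gx$.*

*(i) $G^*f(y)=0$, the set $T(y)$ is light, and*

$$\|x-\hat x\|+\|y-\hat z\|+\|f(y)\|\le L(\epsilon+\|G-G_0\|)\sqrt N.$$

*(ii) $\mathbb E_B|\dot y_j|^2\le L$ for all $j$, and $\|\mathbb E_B\ddot y\|\le L\sqrt N/\omega$.*

*(iii) If $v$ is supported on $T(y)$, then $\langle v,\dot y\rangle=\langle v^\sharp,Bx\rangle+R$, where $v^\sharp$ does not depend on $B$, and*

$$\|v\|/L\le\|v^\sharp\|\le L\|v\|,\qquad \mathbb E_BR^2\le L\sigma^2\|v\|^2.$$

*Proof.* The singular values of $G$ lie in $[1/5,2]$. Consider the real hyperplane $\mathcal H=\{x:\Im(\hat z^*G_0x)=0\}$, which contains $\hat x$.

For $x\in\mathcal H$ with $\|x-\hat x\|\le\omega\sqrt N$, we have $\|Gx-\hat z\|\le C\omega\sqrt N$. Hence $T=T(Gx)$ satisfies $\sum_Tb_j^2\le CH^{-4}N$, and it is light.

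Let $u$ be the phase of $y=Gx$ on $T^c$, and let $h\in\mathcal H$. Apply the rigidity of $\hat z$ to $Gh$. The first two terms on the right of (2.4) add up to at most $6\sigma\|h\|$. With (4.1), this gives

$$\big\|\Re(\bar u\odot Gh)_{T^c}\big\|\ge3\delta\|Gh\|.\tag{4.2}$$

By (a), $\langle Gh,f'(y)Gh\rangle\ge(9\delta^2-2\tau)\|Gh\|^2\ge\|h\|^2/L$. So $\psi(Gx)$ is strongly convex on this ball of $\mathcal H$.

By (a) and (c), its gradient at $\hat x$ has norm at most $C(\epsilon+\|G-G_0\|)\sqrt N$. Since $L\sigma<\omega$, it has a unique minimizer $x$ in the ball, and this minimizer is interior. It depends smoothly on $G$ and obeys the bounds in (i). The derivative of $\psi(Gx)$ also vanishes along $ix$, which is transversal to $\mathcal H$. Thus $G^*f(y)=0$.

Let $\Gamma$ be the inverse of the compression of $G^*f'G$ to $\mathcal H$, extended by zero. Put $\mathcal T=I-G\Gamma G^*f'$. Both have norm at most $L$. Differentiating $G^*f(Gx)=0$ twice gives

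$$\dot x=-\Gamma(G^*f'Bx+B^*f),\qquad \dot y=\mathcal TBx-G\Gamma B^*f,$$

$$\ddot y=2\mathcal TB\dot x-G\Gamma\big(2B^*f'\dot y+G^*f''[\dot y,\dot y]\big).$$

For any $v$, put $h=\Gamma G^*v\in\mathcal H$ and $v^\sharp=v-f'Gh$. Then

$$\langle v,\dot y\rangle=\langle v^\sharp,Bx\rangle-\langle f,Bh\rangle.$$

Since $\|x\|\le C\sqrt N$ and $\|f\|\le L\sigma\sqrt N$, this proves the first bound in (ii) and the upper bounds in (iii).

By (b), each entry of $\mathbb E_Bf''[\dot y,\dot y]$ is at most $L/\omega$. The other terms of $\ddot y$ have norm at most $L\|B\|^2\sqrt N$, and $\mathbb E_B\|B\|^2\le C$. This proves (ii).

Finally, suppose that $v$ is supported on $T$. On $T^c$, the radial components of $v^\sharp$ are those of $-Gh$, by (a). So (4.2) gives $\|v^\sharp\|\ge3\delta\|Gh\|$. Also $\|v\|\le\|v^\sharp\|+\|Gh\|$. Together these give the lower bound in (iii). ∎

### 4.2. Continuation along a Brownian path

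Denote by $x^l,y^l$ the maps belonging to $\hat z^l$. We first thin out the family so that the vectors $x^l_-$ are separated in direction.

Since $d(\hat z^l,z_0)\ge\sqrt{1-\rho^2}$, we have $\|\hat x^l_-\|\ge2\eta\sqrt N$. Fix $l$. If $d(\hat x_-^{l'},\hat x_-^l)\le2\eta^2$, then $\hat z^{l'}$ lies within $C\eta^2\sqrt N$ of the two-dimensional complex space $G_0\operatorname{span}(e_1,\hat x^l)$. The points $\hat z^{l'}$ are $\eta\|b\|$-separated, so at most $C\eta^{-4}$ indices $l'$ have this property.

We may therefore keep a fraction $\eta^4/C$ of the family in which no two indices are so related. We still call its size $M$. By Proposition 4.1(i), for all $\|G-G_0\|\le3\sigma$,

$$\|x_-^l\|\ge\eta\sqrt N,\qquad d(x_-^l,x_-^{l'})\ge\eta^2\quad(l\ne l').\tag{4.3}$$

Let $B_s$ be a matrix Brownian motion, independent of $G_0$, with $B_1$ distributed as $B$. Put $G_s=G_0+B_s$ and $s_1=\sigma^2-N^{-2}$.

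**Proposition 4.2.** *With probability tending to one, uniformly in the chosen $G_0$, we have $\|G_{s_1}-G_0\|\le3\sigma$, and at least $\frac12Me^{-3\eta n}$ indices $l$ satisfy*

$$|y^l_j(G_{s_1})|\ge m_j\qquad\text{for all }j.$$

*Proof.* The process $\|B_s\|$ is a submartingale, and $\mathbb E(\|B_{\sigma^2}\|-2\sigma)_+\to0$. By Doob's inequality, w.h.p. $\|B_s\|<3\sigma$ for all $s\le s_1$.

*Step 1: a barrier for each index.* Let $\chi$ vanish on $(-\infty,0]$ and satisfy $\chi''(\zeta)=\min(\zeta_+,1)$. Then

$$\tfrac12(\zeta-1)_+^2\le\chi\le\tfrac12\zeta_+^2,\qquad (\chi'')^2\le2\chi',\qquad \zeta\chi'\le\chi'+2(\chi')^2.\tag{4.4}$$

Write $t=\sigma^2-s$. For a fixed index $l$, which we suppress, define

$$\zeta_j=\frac{m_j+\omega+\omega(t/\sigma^2)^{1/4}-\langle\hat u_j,y_j\rangle}{\sqrt t},\qquad \Psi=\Theta\sum_j\chi(\zeta_j),\qquad v=\frac{\Theta}{\sqrt t}\,\chi'(\zeta)\odot\hat u.$$

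The weight $\Theta\in[1,L]$ is chosen in Step 3. By (4.1), $v$ is supported on $T(y)$. Also $\dot\Psi=-\langle v,\dot y\rangle$.

Put $H_t=H(\sigma^2/t)^{1/4}$. Direct differentiation and Proposition 4.1(ii) give

$$\partial_s\Psi+\tfrac12\mathbb E_B\ddot\Psi\le\frac\Theta t\sum_j\Big(\tfrac12\zeta_j\chi'(\zeta_j)-\tfrac14H_t\chi'(\zeta_j)+L\chi''(\zeta_j)\Big)+\frac{L\sqrt N}{\omega}\|v\|.$$

By (4.4), each summand is at most

$$(\chi')^2-\tfrac18H_t\chi'+L\sqrt{2\chi'}\le(\chi')^2+4L^2/H_t.$$

Therefore, after enlarging $L$,

$$\partial_s\Psi+\tfrac12\mathbb E_B\ddot\Psi\le\frac2\Theta\|v\|^2+a(s),\qquad a(s)=\Theta LN\Big(\frac1{tH_t}+\frac1{\omega^2}\Big).\tag{4.5}$$

The error is integrable up to the final time:

$$\int_0^{s_1}a(s)\,ds\le\Theta LN\,(4H^{-1}+H^{-2}).$$

At $s=0$, the positive part of the numerator of $\zeta_j$ is at most $3\omega1_D(j)+|y_j-\hat z_j|$. This vector has norm at most $L\epsilon\sqrt N$, so $\Psi\le\Theta LN/H^2$ there. For $p$ large, we conclude that

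$$\Psi|_{s=0}\le\eta n,\qquad \int_0^{s_1}a(s)\,ds\le\eta n.\tag{4.6}$$

*Step 2: different indices respond differently.* Let

$$Z=\sum_le^{-\Psi^l},\qquad \pi_l=e^{-\Psi^l}/Z,\qquad \mathcal E=\sum_l\pi_l\|v^l\|^2.$$

For nonzero vectors $\xi,\xi'$ and any $h,h'$, multiplication on the right by the projection onto $\xi'^\perp$ shows that

$$\|h\xi^*-h'\xi'^*\|_F\ge\|h\|\,\|\xi\|\,d(\xi,\xi').$$

Combine this with (4.3) and Proposition 4.1(iii). The remainders are negligible because $\sigma$ is smaller than any fixed power of $\eta$. For $l\ne l'$, we obtain

$$\mathbb E_B\big(\dot\Psi^l-\dot\Psi^{l'}\big)^2\ge L^{-1}\max\big(\|v^l\|^2,\|v^{l'}\|^2\big).$$

If $Z\ge2$, then every $\pi_l\le1/2$, because $\Psi^l\ge0$. In that case there is one quantity $L_0=\eta^{-C}$, independent of $p$ and $\Theta$, such that

$$\mathcal V:=\tfrac12\sum_{l,l'}\pi_l\pi_{l'}\,\mathbb E_B\big(\dot\Psi^l-\dot\Psi^{l'}\big)^2\ge\frac{\mathcal E}{L_0},\qquad \mathcal W:=\mathbb E_B\Big(\sum_l\pi_l\dot\Psi^l\Big)^2\le L_0\mathcal E.\tag{4.7}$$

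*Step 3: the partition function stays large.* Choose $\Theta=8L_0$. Stop the process when $Z$ reaches $Me^{-3\eta n}$, which exceeds $2$, or when $\|B_s\|$ reaches $3\sigma$.

By Itô's formula, $\log Z_s$ has quadratic variation rate $\mathcal W$. By (4.5) and (4.7), its drift is

$$\tfrac12\mathcal V-\sum_l\pi_l\big(\partial_s\Psi^l+\tfrac12\mathbb E_B\ddot\Psi^l\big)\ge\frac{\mathcal E}{4L_0}-a(s)\ge\frac{\mathcal W}{4L_0^2}-a(s).$$

It follows that

$$\exp\Big\{-\frac1{2L_0^2}\Big(\log Z_s+\int_0^sa\Big)\Big\}$$

is a nonnegative supermartingale up to the stopping time.

By (4.6), the expression in parentheses starts at a value of at least $\log M-\eta n$. If $Z$ reaches $Me^{-3\eta n}$, that expression is at most $\log M-2\eta n$. This has probability at most $\exp(-\eta n/(2L_0^2))$. So w.h.p. $Z_{s_1}\ge Me^{-3\eta n}$.

The indices with $\Psi^l>4\eta n$ contribute at most $Me^{-4\eta n}$ to $Z_{s_1}$, and every other index contributes at most $1$. Hence at least $\frac12Me^{-3\eta n}$ indices have $\Psi^l\le4\eta n$. For these, (4.4) gives $\zeta_j\le1+\sqrt{8\eta n}$ for all $j$. Since $\sqrt t=1/N$ at the final time,

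$$|y_j^l|\ge\langle\hat u^l_j,y^l_j\rangle\ge m_j+\omega-\frac{1+\sqrt{8\eta n}}N\ge m_j$$

for large $n$. ∎

**Theorem 4.3.** *Let $0<c<c'<c_0$ and $0<\rho<1$. There is $\eta_0>0$ such that the following holds for each fixed $\eta\in(0,\eta_0)$, in the noiseless Gaussian model with $N/n\to2+\eta$.*

*W.h.p. there are at least $e^{(c_0-c')n}$ points $z\in\mathcal Z$, distinct modulo the global phase, with*

$$|z_0^*z|\le\rho\|b\|^2,\qquad \|Qz\|\le e^{-c/\eta}\|b\|.$$

*For each of them and every $\beta\in[1/2,1-e^{-c/\eta}]$, the point $z-\beta'Qz$ is an attracting fixed point of RAAR and a strict local saddle.*

*Proof.* Run the construction with $\epsilon=\eta^{4p+7}e^{-c/\eta}$ and with $\rho/2$ in place of $\rho$. Then $\tau=\eta^7e^{-c/\eta}$.

The matrix $G_{s_1}$ is distributed as $G_0$ with its last $n-1$ columns multiplied by $\sqrt{1+s_1}$. This changes neither $z_0$ nor the range. So it suffices to prove the theorem for $G_{s_1}$. Let $P,Q$ now refer to this matrix. They differ from the projections for $G_0$ by at most $C\sigma$.

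Take an index from Proposition 4.2, and set $z=[y]=b\odot u$. Then $f(y)=y-z$ is orthogonal to the range of $G_{s_1}$, so $Pz=y$. Consequently $q$ is real, and

$$q_j=1-|y_j|/b_j\le\tau,\qquad \|Qz\|+\|z-\hat z\|\le L\sigma\sqrt N\le\tau\|b\|.$$

Let $\xi\perp b$ be real. Apply the rigidity of $\hat z$ to the vector $iu\odot\xi$ and the light set $T(y)$. By the last display and (4.1), the last two terms of (2.4) are each at most $\tau\|\xi\|$. Hence $\|Q(u\odot\xi)\|\ge\delta\|\xi\|$.

Proposition 2.1 now applies with $\delta_1=\delta^2=\eta^6$, because $\beta'\tau\le\eta^7\le\delta_1/20$ throughout the stated interval of $\beta$.

The bound on $\|z-\hat z\|$ shows that the points are distinct modulo the phase and satisfy the overlap bound. Their number is at least $e^{(c_0-c-o_\eta(1))n}$. ∎

## 5. Screening analysis

### 5.1. Absence of spurious fixed points

A spurious fixed point far from $z_0$ forces a set of approximate solutions around it. To bound the volume of this set, we need a determinant estimate that holds at all points of the torus.

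**Proposition 5.1.** *Fix $\kappa\in(0,1]$. W.h.p., simultaneously for all $z\in\mathcal Z$,*

$$\det(K^\perp+\kappa I)^{1/2}\le2^{-N}\exp\{N(\sqrt\kappa+o_\eta(1))\}.$$

*Proof.* Without conditioning on $z_0$, the space $V$ is uniformly distributed. Enlarge it at random to dimension $\lfloor N/2\rfloor$, and let $\hat Q$ be the projection onto the complement. This changes $K^\perp$ by a matrix of rank at most $k$. By interlacing, the logarithm of the determinant changes by at most $k\log(1+1/\kappa)$. So we may work with $\hat Q$.

For fixed $u$, the new matrix $K^\perp$ is distributed as $(\hat Q+\hat Q^\top)/2$. By the theorem of Mingo and Popa [19], a uniformly random projection of rank $N/2+O(1)$ is asymptotically free from its transpose. So the mean spectral distribution of $K^\perp$ tends to the arcsine law on $[0,1]$, and

$$\frac1N\mathbb E\log\det(K^\perp+\kappa I)\to\int_0^1\frac{\log(t+\kappa)\,dt}{\pi\sqrt{t(1-t)}}=2\log\frac{\sqrt\kappa+\sqrt{1+\kappa}}2\le2(\sqrt\kappa-\log2).$$

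As a function of the Haar unitary matrix defining $\hat Q$, the log-determinant has Lipschitz constant $\ell=2\sqrt N/\kappa$ in the Frobenius norm. An $\ell$-Lipschitz function of such a matrix exceeds its mean by $t$ with probability at most $\exp(-Nt^2/(C\ell^2))$ [20]. For $t=\eta N$, this is $\exp(-\eta^2\kappa^2N^2/C)$.

Take a union bound over the $N^N$ vectors $u$ whose entries are $N$th roots of unity. Rounding a general $u$ to such a vector changes the log-determinant by at most $C/\kappa$. ∎

**Theorem 5.2.** *Let $c>c_0$. There is $\eta_0>0$ such that the following holds for each fixed $\eta\in(0,\eta_0)$, in the noiseless Gaussian model with $N/n\to2+\eta$. W.h.p., for every $\beta\in[1-e^{-c/\eta},1)$, the only fixed points of RAAR are $\alpha z_0$ with $|\alpha|=1$.*

*Proof.* Suppose that $z$ satisfies (2.1) for such a $\beta$. Then $q$ is real, and $q_j\le\tau:=2e^{-c/\eta}$ for all $j$. The high-probability events used below depend on neither $z$ nor $\beta$.

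*Step 1: points near the solution.* Suppose that $d(z,z_0)\le\eta^5$. Choose the phase of $z$ so that $z_0^*z>0$, and put $e=z-z_0$. Since $|z_j|=|z_{0,j}|$, we have $\langle e_j,z_j\rangle=-\langle e_j,z_{0,j}\rangle=|e_j|^2/2$. Therefore

$$\|Qe\|^2=\langle e,Qz\rangle=\tfrac12\sum_jq_j|e_j|^2\le\tau\|e\|^2.$$

The set $T=\{j:|e_j|>\delta b_j\}$ is light, since $\|e\|^2\le2\eta^{10}\|b\|^2$. Off $T$, the radial component of $e_j$ has modulus $|e_j|^2/(2b_j)\le\delta|e_j|$. Proposition 2.2 gives $8\delta\|e\|\le(\sqrt\tau+\delta)\|e\|$, so $e=0$.

From now on, assume that $d(z,z_0)>\eta^5$.

*Step 2: the residual is of order $\tau$.* Put $r=Qz$. Since $\sum_jb_j^2q_j=\|r\|^2\ge0$, the one-sided bound on $q$ gives

$$\sum_jb_j|r_j|=\sum_jb_j^2|q_j|\le2\tau\|b\|^2.$$

W.h.p. every set of more than $c_1N$ indices has $\sum b_j\ge N/C$. So, for a large absolute constant $C_1$, the set $T=\{j:|r_j|>C_1\tau\}$ has at most $c_1N$ elements. By (2.3) and $G_-^*r=0$, we get $\|r_T\|\le4\|r_{T^c}\|$. Hence

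$$\|Qz\|\le\eta s\|b\|,\qquad s:=C\tau/\eta.$$

*Step 3: the volume forced by $z$.* Fix $\kappa\in(0,1]$ with $2\sqrt\kappa<c-c_0$. Consider the ellipsoid and the map

$$\Omega=\{\xi\in\mathbb R^N:\xi^\top(K^\perp+\kappa I)\xi\le s^2\|b\|^2\},\qquad z(\xi)=z\odot\exp(i\xi/b).$$

Each entry of the remainder $z(\xi)-z-iu\odot\xi$ has squared modulus at most $|\xi_j|^3/b_j$. For $\xi$ uniform in $\Omega$, we have $\mathbb E|\xi_j|^3\le Cs^3\kappa^{-3/2}$. So the remainder has norm at most $\eta s\|b\|$ on at least half of $\Omega$. On that half,

$$z(\xi)\in\mathcal N_{(1+2\eta)s}(V),\qquad d(z(\xi),z_0)\ge\eta^5/2.\tag{5.1}$$

The preimages of a point under $\xi\mapsto z(\xi)$ form a translate of the lattice $\prod_j2\pi b_j\mathbb Z$. Summing $e^{-\|\xi\|^2/s}$ over this translate shows that the number of preimages in $\Omega$ is at most

$$e^{s\|b\|^2/\kappa}\prod_j\Big(1+\frac{\sqrt{\pi s}}{2\pi b_j}\Big)=e^{o_\eta(1)n}.$$

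The measure $\nu$ is locally $d\xi/\prod_j(2\pi b_j)$. Moreover,

$$\prod_j2\pi b_j=(2\pi)^Ne^{-\gamma N/2+o(N)},\qquad \operatorname{vol}\Omega=\frac{(2\pi e)^{N/2}s^Ne^{o(N)}}{\det(K^\perp+\kappa I)^{1/2}}.$$

By Proposition 5.1, the points with (5.1) therefore have $\nu$-measure at least

$$2^Ns^N\exp\{-n(c_0+2\sqrt\kappa+o_\eta(1))\}.$$

*Step 4: comparison with the first moment.* Apply Proposition 3.2 with $U=V$, $\epsilon=(1+2\eta)s$, $\theta_1=\eta^5/2$ and $\theta_2=1$. Since $\eta\log(1/s)=c+o_\eta(1)$, w.h.p. the same set has measure at most

$$2^Ns^N\exp\{-n(c-o_\eta(1))\}.$$

For small $\eta$, this contradicts Step 3. ∎

**Corollary 5.3.** *Let $\beta_c$ be the supremum of those $\beta<1$ for which RAAR has a spurious fixed point. For each $\varepsilon>0$ and each sufficiently small fixed $\eta>0$, w.h.p.*

$$\Big|\eta\log\frac1{1-\beta_c}-c_0\Big|\le\varepsilon.$$

*The same holds if the spurious fixed point is required to be attracting, or a strict local saddle, or both.*

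*Proof.* Apply Theorems 4.3 and 5.2 with constants $c$ within $\varepsilon$ of $c_0$. ∎

**Remark 5.4.** Every exact solution of (1.1) is a fixed point for all $\beta$. So Theorem 5.2 shows that w.h.p. the solution is unique up to a global phase. By Propositions 2.1 and 2.2, it is also attracting for all $\beta\in[1/2,1)$. The points of Theorem 4.3 thus coexist with a unique attracting solution.

### 5.2. Conclusion and outlook

The screening mechanism of [9] does remove every spurious fixed point at Gaussian oversampling ratios slightly above two. It does so only when the penalty parameter $1/\beta'$ is as small as $\exp(-(c_0+o(1))/\eta)$. Until then, exponentially many spurious local saddles remain. They are attracting, and the same phase vectors serve for the whole interval of $\beta$. For any given $\beta\in[1/2,1)$, they are present at all ratios sufficiently close to two from above.

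The results are asymptotic, with $n\to\infty$ taken first, and we have not estimated $\eta_0$. They do not measure the basins of attraction. Nor do they assert global convergence once the spurious fixed points are gone. It would be of interest to find the threshold at moderate ratios, and to decide whether coded diffraction patterns have an analogous law.
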